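# Tight Guarantees for Minimizing the Difference Between Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Iyer and Bilmes [11] gave descent procedures for a difference $f-g$ of submodular functions on $n$ elements, together with an exponential query lower bound and an additive guarantee. We determine how well the problem can be solved globally. If the non-modular part of $f$ may be inflated by a factor $a\ge1$ and that of $g$ discounted by a factor $b\le 1-1/e$, the query complexity is $\exp(\Theta(nb^2/a^2))$ up to polynomial factors. Polynomial time therefore reaches $a/b=\Theta(\sqrt{n/\log n})$ and no further. The best earlier bound was $O(\sqrt n\log n)$. We prove a similarly tight result under combinatorial constraints. Our main tool is a rule for choosing the permutations that define modular bounds: pick the next element with probability inversely proportional to its gain. The same rule approximates a monotone submodular function everywhere within the optimal factor $O(\sqrt{n/\log n})$, closing the gap left by Goemans, Harvey, Iwata and Mirrokni and by Svitkina and Fleischer.

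## 1 Introduction

Many selection problems weigh a benefit against a cost when both have diminishing returns. Let $V=\{1,\dots,n\}$ with $n\ge2$, and write $f(j|X)=f(X\cup j)-f(X)$. The function $f$ is submodular if $f(j|X)\ge f(j|Y)$ whenever $X\subseteq Y\subseteq V\setminus j$. It is a *polymatroid function* if it is also non-decreasing and $f(\emptyset)=0$. Given value oracles for submodular $f$ and $g$ with $f(\emptyset)=g(\emptyset)=0$, we study the difference of submodular (DS) problem

$$\min_{X\subseteq V} v(X),\qquad v=f-g. \tag{1}$$

Sensor placement, feature selection and probabilistic inference all lead to (1), and it has no efficient multiplicative approximation [11]. A guarantee must therefore treat the two terms separately. As in [4, 11], put $f'(X)=f(X)-\sum_{j\in X}f(j|V\setminus j)$ and define $g'$ likewise. These are polymatroid functions, and $v=f'-g'+k$ with $k$ modular.

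**Definition 1.1.** *For $a\ge1$ and $0\le b\le1$, a set $X$ is an $(a,b)$-minimizer if*

$$v(X)\le af'(S)-bg'(S)+k(S)\quad\text{for all }S\subseteq V. \tag{2}$$

*Under a constraint $\mathcal C\subseteq2^V$, both $X$ and $S$ are restricted to $\mathcal C$.*

The right side of (2) equals $v(S)+(a-1)f'(S)+(1-b)g'(S)$, so this is an additive guarantee. If $f$ and $g$ are monotone, then $f'\le f$ and $g'\le g$, and (2) implies $v(X)\le af(S)-bg(S)$. Two other problems are closely tied to (1).

- **Approximation everywhere:** After querying a polymatroid function $p$, output $\hat p$ with $\hat p\le p\le\beta\hat p$ on all sets. Goemans et al. [8] obtain $\beta=O(\sqrt n\log n)$, and $\sqrt{n+1}$ for matroid rank functions. Cohavi and Dobzinski [3] obtain $O(\sqrt n\log n)$ with fewer queries. Svitkina and Fleischer [16] show that polynomially many queries force $\beta=\Omega(\sqrt{n/\log n})$.

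- **Ratio minimization:** Minimize $f/g$. For monotone $f$ and $g$, Bai et al. [1] derive an $O(\sqrt n\log n)$ approximation from [8].

The procedures of Narasimhan and Bilmes [13], Iyer and Bilmes [11], and El Halabi et al. [5] reach various kinds of local minima of (1). On the global side, Theorem 5.2 of [11] states that a multiplicative factor $1/\epsilon$ needs $e^{\epsilon^2n/8}$ queries. Theorem 5.3 of [11] yields additive error $g'(V)$ by minimizing $f'+k$, which gives a $(1,0)$-minimizer. For modular $f$ one can take $b=1-1/e$ [6, 9, 15], and no larger constant is possible in polynomial time [2].

The strongest general guarantee we know is due to Perrault et al. [14]. For monotone $f$ and $g$, they obtain $v(X)\le f(S)-g(S)/\beta$ with $\beta=O(\sqrt n\log n)$. They also give curvature-dependent bounds, which can be better than ours when $f$ is nearly modular.

We improve the polynomial time factors as follows.

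| Guarantee | Earlier $\beta$ | Deterministic | Randomized, optimal order |
|---|---|---|---|
| $(1,1/\beta)$-minimizer | $O(\sqrt n\log n)$, monotone case [14] | $2\sqrt n$ | $O(\sqrt{n/\log n})$ |
| Ratio within $\beta$ | $O(\sqrt n\log n)$ [1] | $2\sqrt n$ | $O(\sqrt{n/\log n})$ |
| Everywhere within $\beta$ | $O(\sqrt n\log n)$ [3, 8] | $2\sqrt n$ | $O(\sqrt{n/\log n})$ |

Section 2 recalls the modular bounds attached to a permutation. Section 3 contains the main new argument, which shows that a small family of permutations makes these bounds accurate on every set. Section 4 uses such families in the three procedures of [11, 13]. Section 5 proves matching hardness results and concludes with the main theorem, Theorem 5.4, which gives the trade-off from polynomial to exponential time.

## 2 Families of modular lower and upper bounds

Throughout Sections 2 and 3, $p$ is a polymatroid function. We write $x_+=\max(x,0)$ and $w(S)=\sum_{j\in S}w_j$, and note that $p(j|R)=0$ for $j\in R$. Oracle calls, arithmetic operations and draws from explicit finite distributions count as single steps.

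For a permutation $\sigma$ of $V$, let $R_t=\{\sigma(1),\dots,\sigma(t)\}$, $0\le t\le n$, be its prefixes. Define

$$h_\sigma(\sigma(t))=p(R_t)-p(R_{t-1}),\qquad m_R(S)=p(R)+\sum_{j\in S}p(j|R).$$

Submodularity and monotonicity give

$$0\le h_\sigma(S)\le p(S)\le p(R\cup S)\le m_R(S).$$

Also $h_\sigma(S)=p(S)$ when $S$ is a prefix of $\sigma$, and $m_S(S)=p(S)$. For $p=f'$ or $p=g'$, these are the lower bound and the second upper bound of [11, Section 2]. For a family $\Sigma$ of permutations, put

$$u_\sigma(S)=\min_{0\le t\le n}m_{R_t}(S),\qquad u_\Sigma=\min_{\sigma\in\Sigma}u_\sigma,\qquad \ell_\Sigma=\max_{\sigma\in\Sigma}h_\sigma .$$

**Definition 2.1.** *The family $\Sigma$ is $\beta$-tight for $p$ if $u_\Sigma(S)\le\beta\,\ell_\Sigma(S)$ for every $S\subseteq V$.*

A $\beta$-tight family satisfies

$$p/\beta\le\ell_\Sigma\le p\le u_\Sigma\le\beta p. \tag{3}$$

Let $\Sigma_0$ consist of $n$ permutations, one starting with each element. Then $\ell_{\Sigma_0}(S)\ge p(j)$ for all $j\in S$.

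## 3 Choosing the permutations

### 3.1 The inverse-gain procedure

Svitkina and Fleischer [16] reach the factor $\sqrt{n/\log n}$ for several specific problems by sampling until a random set has an unusually large overlap with the optimum. We use the same large-deviation idea. The difficulty for general $p$ is that gains have many different scales and change as elements are added. Algorithm 1 handles this by making every remaining element contribute equally to the expected increase of $p$.

> **Algorithm 1** The inverse-gain permutation
>
> 1: $R_0\leftarrow\emptyset$
>
> 2: **for** $t=0,\dots,n-1$ **do**
>
> 3: &emsp; Compute $\gamma_j=p(j|R_t)$ for all $j\notin R_t$.
>
> 4: &emsp; If some $\gamma_j=0$, choose the first such $j$. Otherwise choose $j$ with probability proportional to $1/\gamma_j$.
>
> 5: &emsp; $\sigma(t+1)\leftarrow j$; $R_{t+1}\leftarrow R_t\cup j$
>
> 6: **end for**

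One run takes $O(n^2)$ queries. For any given set, it has a fair chance of producing either a large lower bound or a small upper bound.

**Lemma 3.1.** *Let $L\ge1$ and $\beta=1+2\sqrt{n/L}$. Fix $S\subseteq V$ and $T>0$ with $p(j)\le T$ for all $j\in S$. Then Algorithm 1 satisfies*

$$\Pr\big[h_\sigma(S)\ge T\ \text{ or }\ u_\sigma(S)\le\beta T\big]\ge\tfrac12e^{-2L}.$$

*Proof.* Put

$$x_t=h_\sigma(R_t\setminus S),\qquad y_t=h_\sigma(R_t\cap S),\qquad A_t=\sum_{j\in S}p(j|R_t).$$

These quantities depend only on the first $t$ choices, and $m_{R_t}(S)=x_t+y_t+A_t$. Call time $t$ *good* if $y_t\ge T$ or $m_{R_t}(S)\le\beta T$. A good time implies the event in the lemma. Let $\tau$ be the first good time, or $n$ if there is none. With $D=(\beta-1)T$, every time $t$ that is not good satisfies

$$y_t<T\quad\text{and}\quad x_t+A_t>D. \tag{4}$$

Set $\theta=L/T$ and

$$\psi(x)=\frac{\theta^2}{n}\int_0^x(D-s)_+\,ds,\qquad \Phi_t=\exp\big(\theta y_t-\psi(x_t)\big).$$

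The function $\psi$ is non-negative, non-decreasing and concave on $[0,\infty)$. For $x\ge D$ it equals $\theta^2D^2/(2n)=2L$.

We claim that $\Phi$, stopped at $\tau$, is a submartingale. Condition on a history with $t<\tau$. A step of zero gain leaves $\Phi$ unchanged. Otherwise $j\notin R_t$ is chosen with probability $1/(Z\gamma_j)$, where $Z=\sum_{i\notin R_t}1/\gamma_i$. There are two cases.

- If $j\in S$, then $\Phi_{t+1}/\Phi_t=e^{\theta\gamma_j}\ge1+\theta^2\gamma_j^2$. Here we use $e^z-1-z^2\ge z(1-z/2+z^2/6)\ge0$ for $z\ge0$.
- If $j\notin S$, concavity gives $\Phi_{t+1}/\Phi_t\ge e^{-\psi'(x_t)\gamma_j}\ge1-\psi'(x_t)\gamma_j$.

Averaging over $j$ and applying (4) proves the claim:

$$\mathbb E\Big[\frac{\Phi_{t+1}}{\Phi_t}\Big]-1\ \ge\ \frac{\theta^2A_t-n\psi'(x_t)}{Z}\ =\ \frac{\theta^2}{Z}\big(A_t-(D-x_t)_+\big)\ \ge\ 0.$$

Hence $\mathbb E\,\Phi_\tau\ge\Phi_0=1$.

Each increment of $y$ is at most $T$, and $y_t<T$ before $\tau$. So $y_\tau\le2T$, and $\Phi_\tau\le e^{2L}$ always. If no time is good, then (4) and $A_n=0$ give $y_n<T$ and $x_n>D$, so $\Phi_\tau\le e^{L-2L}\le1/e$. Thus the probability $P$ of a good time satisfies $1\le Pe^{2L}+1/e$, which gives $P\ge\frac12e^{-2L}$. □

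**Theorem 3.2.** *Let $L\ge1$, and let $\Sigma$ consist of $\Sigma_0$ and $\lceil12ne^{2L}\rceil$ independent outputs of Algorithm 1. With probability at least $1-e^{-n}$, the family $\Sigma$ is $(1+2\sqrt{n/L})$-tight for $p$.*

*Proof.* Let $\beta=1+2\sqrt{n/L}$ and $\pi=e^{-2L}/4$, and fix $S$. If $p(j)=0$ for all $j\in S$, then $u_\Sigma(S)\le m_\emptyset(S)=0$ and there is nothing to prove. Otherwise let $T_0=\max_{j\in S}p(j)>0$.

The function $F(T)=\Pr[u_\sigma(S)\le\beta T]$ is non-decreasing, right-continuous and eventually equal to $1$. So there is a least $T^*\ge T_0$ with $F(T^*)\ge\pi$. Except with probability $(1-\pi)^{12ne^{2L}}\le e^{-3n}$, we have $u_\Sigma(S)\le\beta T^*$.

If $T^*=T_0$, then $\Sigma_0$ already gives $\ell_\Sigma(S)\ge T^*$. If $T^*>T_0$, Lemma 3.1 gives

$$\Pr[h_\sigma(S)\ge T]\ge2\pi-F(T)\ge\pi\quad\text{for all }T\in[T_0,T^*).$$

Letting $T$ increase to $T^*$ shows $\Pr[h_\sigma(S)\ge T^*]\ge\pi$. So $\ell_\Sigma(S)\ge T^*$, except with probability $e^{-3n}$.

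A union bound over all $S$ leaves failure probability at most $2^{n+1}e^{-3n}\le e^{-n}$. □

**Corollary 3.3.** *For every $\beta\ge1$, one can compute a family of $O(ne^{32n/\beta^2})$ permutations that is $\beta$-tight with probability at least $1-e^{-n}$. The family and its modular bounds take $O(n^3e^{32n/\beta^2})$ steps to compute.*

*Proof.* For $\beta\ge2$, take $L=\max(1,16n/\beta^2)$, so that $1+2\sqrt{n/L}\le1+\beta/2\le\beta$. For $\beta<2$, take for each $S$ one permutation having $S$ as a prefix. This family is $1$-tight, and its size is at most $2^n\le e^{32n/\beta^2}$. □

In particular, for every fixed $\delta>0$, the function $\ell_\Sigma$ approximates $p$ everywhere within $O(\sqrt{n/\log n})$ after $O(n^{3+\delta})$ queries. This matches the lower bound of [16].

### 3.2 A deterministic procedure

Without randomness we obtain $\beta=2\sqrt n$. The outer loop of Algorithm 2 is a volume-increasing ellipsoid iteration of the kind used in [8]. The factor $\log n$ is saved by the ordering in line 3 and its analysis through the upper bounds $m_R$.

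Elements with $p(j)=0$ affect none of $p$, $h_\sigma$ and $m_R$, so we may place them last and give them weight $d_j=0$. The case of at most one remaining element is trivial. We therefore assume $p(j)>0$ for all $j$.

> **Algorithm 2** The reweighted greedy procedure
>
> 1: $\Sigma\leftarrow\Sigma_0$; $d_j\leftarrow p(j)^2/n$ for all $j$; $\lambda\leftarrow1/(2n)$
>
> 2: **loop**
>
> 3: &emsp; Build $\sigma$ by always appending a $j\notin R_t$ that maximizes $p(j|R_t)/d_j$. Add $\sigma$ to $\Sigma$.
>
> 4: &emsp; **if** $\sum_jh_\sigma(j)^2/d_j\le2n$ **then return** $\Sigma$ and $d$
>
> 5: &emsp; $d_j\leftarrow(1-\lambda)d_j+\lambda h_\sigma(j)^2$ for all $j$
>
> 6: **end loop**

**Theorem 3.4.** *Algorithm 2 stops after $O(n\log n)$ iterations, and for every $S\subseteq V$ its output satisfies*

$$\sqrt{d(S)}\le\ell_\Sigma(S)\le p(S)\le u_\Sigma(S)\le2\sqrt n\,\sqrt{d(S)}.$$

*In particular, $\Sigma$ is $2\sqrt n$-tight.*

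*Proof.* The inequality $d(S)\le\ell_\Sigma(S)^2$ holds initially because of $\Sigma_0$. Line 5 preserves it, since $\sum_{j\in S}h_\sigma(j)^2\le h_\sigma(S)^2$. In particular $d_j\le p(j)^2$, so $\prod_jd_j$ can grow by a factor of at most $n^n$ in total.

Put $z_j=h_\sigma(j)^2/d_j$. Each execution of line 5 multiplies this product by

$$\prod_j(1-\lambda+\lambda z_j)\ge(1-\lambda)^n\Big(1+\lambda\sum_jz_j\Big)\ge\frac9{16}\cdot2=\frac98 .$$

This bounds the number of iterations.

Now consider the last permutation $\sigma$. Let $\Delta_t=p(R_{t+1})-p(R_t)$ and $u=u_\sigma(S)$. Line 3 ensures $p(j|R_t)\le d_j\Delta_t/d_{\sigma(t+1)}$ for every $j\in V$. Summing over $S$ gives

$$u-p(R_t)\le d(S)\,\Delta_t/d_{\sigma(t+1)}.$$

Since $u\le m_V(S)=p(V)$, we conclude that

$$\frac{u^2}2=\int_0^{p(V)}(u-s)_+\,ds\le\sum_{t=0}^{n-1}\Delta_t\,(u-p(R_t))_+\le d(S)\sum_{t=0}^{n-1}\frac{\Delta_t^2}{d_{\sigma(t+1)}}\le2n\,d(S).\qquad\square$$

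The surrogate $\sqrt{d(\cdot)}$ has the same form as the one in [8], so it can be substituted wherever that one is used. For surrogates of this form, $p(S)=\min(|S|,1)$ shows that a factor $\sqrt n$ is unavoidable.

## 4 Algorithms for minimizing DS functions

Each algorithm below performs one step of a procedure from [11, 13] for every modular bound in a tight family, and returns the candidate of least value $v$. Any descent method can be run afterwards, since lowering $v$ preserves (2). Write $\rho=1-1/e$.

### 4.1 The submodular-supermodular (SubSup) step

**Theorem 4.1.** *Let $\Sigma$ be $\beta$-tight for $g'$. For each $\sigma\in\Sigma$, let $X_\sigma$ minimize the submodular function $f'+k-h_\sigma$. The best of the sets $X_\sigma$ is a $(1,1/\beta)$-minimizer.*

*Proof.* Given $S$, use (3) to choose $\sigma$ with $h_\sigma(S)\ge g'(S)/\beta$. Then

$$v(X_\sigma)\le(f'+k-h_\sigma)(X_\sigma)\le(f'+k-h_\sigma)(S)\le f'(S)+k(S)-g'(S)/\beta.\qquad\square$$

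The same argument applies to ratios, and it does not need a monotone numerator.

**Corollary 4.2.** *Let $f$ be non-negative and submodular, and let $\Sigma$ be $\beta$-tight for a nonzero polymatroid function $g$. Then $\min\{f(X)/g(X):g(X)>0\}$ can be approximated within $\beta$ in $|\Sigma|\,\mathrm{poly}(n)$ steps.*

*Proof.* For each $\sigma$, find $X_\sigma$ minimizing $f/h_\sigma$ over the sets with $h_\sigma>0$. The discrete Newton method does this with $O(n^2)$ submodular minimizations [7]. If $S$ is optimal and $h_\sigma(S)\ge g(S)/\beta$, then

$$\frac{f(X_\sigma)}{g(X_\sigma)}\le\frac{f(X_\sigma)}{h_\sigma(X_\sigma)}\le\frac{f(S)}{h_\sigma(S)}\le\beta\,\frac{f(S)}{g(S)}.\qquad\square$$

### 4.2 The supermodular-submodular (SupSub) step

Replacing $f'$ by an upper bound leaves a problem with modular costs. The guarantee we need for it is known [6, 9, 15]. For completeness we prove it using the ratio greedy rule, as analyzed in [12, 14].

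**Lemma 4.3.** *Given a polymatroid function $p$ and $c\in\mathbb R^V$, one can find in $O(n^2)$ steps a set $X$ with $c(X)-p(X)\le c(S)-\rho\,p(S)$ for all $S$.*

*Proof.* Start from $X=N=\{j:c_j\le0\}$. While some $j\notin X$ has $p(j|X)>c_j$, add such an element with least ratio $c_j/p(j|X)$.

Fix $S$, and put $C=c(S\setminus N)\ge0$ and $G=p(S\cup N)-p(N)$. Define $\varphi(s)=(1-C/(G-s))_+$ for $0\le s<G$, and $\varphi(s)=0$ for $s\ge G$. This function is non-increasing.

Let $s=p(X)-p(N)$ for the current set $X$. If $\varphi(s)>0$, the elements of $S\setminus X$ have total gain at least $G-s$ and total cost at most $C$. One of them therefore has ratio at most $C/(G-s)<1$.

It follows that the procedure stops only when $\varphi(s)=0$. It also follows that a step raising $s$ by $\Delta$ raises $p-c$ by at least $\varphi(s)\Delta\ge\int_s^{s+\Delta}\varphi$. The total increase is thus at least $\int_0^{\rho G}\varphi\ge\rho G-C$. Since $c(N)\le c(S\cap N)$,

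$$p(X)-c(X)\ge p(N)-c(N)+\rho G-C\ge\rho\,p(S)-c(S).\qquad\square$$

**Theorem 4.4.** *Let $\Sigma$ be $\beta$-tight for $f'$. For each prefix $R$ of each permutation in $\Sigma$, apply Lemma 4.3 with $p=g'$ and $c_j=f'(j|R)+k(j)$. The best resulting set is a $(\beta,\rho)$-minimizer.*

*Proof.* Given $S$, use (3) to choose $R$ with $m_R(S)\le\beta f'(S)$. The set $X$ computed for $R$ satisfies

$$v(X)\le f'(R)+c(X)-g'(X)\le f'(R)+c(S)-\rho g'(S)=m_R(S)+k(S)-\rho g'(S).\qquad\square$$

### 4.3 The modular-modular (ModMod) step under constraints

Suppose a nonempty family $\mathcal C\subseteq2^V$ is given by a *linear oracle*, which returns a member of $\mathcal C$ of maximum weight for any $w\in\mathbb R^V$. Matroid bases, spanning trees and matchings have efficient oracles of this kind.

**Theorem 4.5.** *Let $\Sigma_f$ be $a$-tight for $f'$ and let $\Sigma_g$ be $(1/b)$-tight for $g'$. For each prefix $R$ from $\Sigma_f$ and each $\sigma\in\Sigma_g$, minimize $m^{f'}_R+k-h^{g'}_\sigma$ over $\mathcal C$ with one oracle call. The best resulting set is an $(a,b)$-minimizer over $\mathcal C$.*

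*Proof.* Each function being minimized is an upper bound on $v$. By (3), for each $S\in\mathcal C$ one of these functions has value at most $af'(S)+k(S)-bg'(S)$ at $S$. □

## 5 Theoretical results

We now show that the guarantees above are optimal. We use the Chernoff bound $\Pr[Y\ge2\mu]\le e^{-\mu/3}$. It holds when $\mathbb EY\le\mu$ and $Y$ is either hypergeometric or a sum of independent $[0,1]$-valued variables [10].

### 5.1 Hardness

The first result is a quantitative form of the hidden-set construction of [8, 16].

**Theorem 5.1.** *Let $a\ge1$ and $0<b\le1$. Suppose a randomized algorithm makes at most $Q$ queries and, on every instance, finds an $(a,b)$-minimizer with probability at least $1/2$. Then $Q+1\ge\frac13e^{nb^2/(12a^2)}$.*

*Proof.* Put $\epsilon=b/a$. The claim is trivial if $\epsilon n\le2$. Otherwise let $r=\lceil\epsilon n/2\rceil-1\ge1$ and $\mu=r^2/n$. Then $2\mu<\epsilon r$ and $\mu\ge\epsilon^2n/4-1$. For a uniformly random $r$-subset $S$, define

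$$g(X)=\min(r,|X|),\qquad f_S(X)=\min\big(r,\ |X\setminus S|+\min(|X\cap S|,2\mu)\big).$$

Both are polymatroid functions. Since $n\ge2r+1$, both equal $r$ on every $V\setminus j$. Thus $f_S'=f_S$, $g'=g$ and $k=0$. We have $af_S(S)-bg(S)\le2a\mu-br<0$, so every $(a,b)$-minimizer $X$ has $f_S(X)\ne g(X)$.

Fix any $X$, and fix an $r$-set $X'$ that contains $X$ or is contained in $X$. If $f_S(X)\ne g(X)$, then $|X\cap S|>2\mu$ and $|X\setminus S|<r-2\mu$. For either kind of $X'$ this forces $|X'\cap S|>2\mu$, an event of probability at most $e^{-\mu/3}$.

Fix the algorithm's random bits and run it on the pair $(g,g)$. Its queries and output form at most $Q+1$ sets that do not depend on $S$. If $f_S$ and $g$ agree on all of them, the run on $(f_S,g)$ is identical and fails. Averaging over $S$ and the random bits gives $1/2\le(Q+1)e^{-\mu/3}$. The claim follows because $\frac12e^{-1/3}>\frac13$. □

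On this instance $f_S(S)/g(S)<\epsilon$, so approximating the ratio within $1/\epsilon$ obeys the same lower bound. Under constraints, the losses in $f'$ and $g'$ can no longer be traded against each other.

**Theorem 5.2.** *Suppose the algorithm of Theorem 5.1 works over every $\mathcal C$ given by a linear oracle, where $Q$ now counts calls to all oracles. Then*

$$Q+1\ge\tfrac13\max\big(e^{n/(12a^2)},\ e^{nb^2/75}\big).$$

*Proof.* For the first bound, take $r$, $\mu$ and $f_S$ from the preceding proof with $\epsilon=1/a$. Let $g=0$, and let $\mathcal C$ consist of all $r$-sets. An $(a,b)$-minimizer $X$ has $f_S(X)\le2a\mu<r$. It therefore distinguishes $f_S$ from $\min(r,|\cdot|)$, and the same argument applies.

For the second bound, redefine the parameters as

$$q=\lceil4/b\rceil\le5/b,\qquad r=\lfloor n/q\rfloor,\qquad \mu=r/q\ge nb^2/25-1/4.$$

The claim is trivial if $\mu<1$. Otherwise let $s=\lceil2\mu\rceil$, so that $s\le3\mu<br$.

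Fix disjoint blocks $B_1,\dots,B_r$ of size $q$. Let $f=0$, and let $g(X)$ be the number of blocks that $X$ meets. Then $g'=g$ and $k=0$. Let $\mathcal C_0$ consist of all subsets of unions of $s$ blocks. Form $S=\{j_1,\dots,j_r\}$ by choosing each $j_i\in B_i$ uniformly and independently, and put $\mathcal C=\mathcal C_0\cup\{S\}$. Since $g\le s<br=bg(S)$ on $\mathcal C_0$, the only $(a,b)$-minimizer is $S$.

On a query $w$, the oracle returns a fixed optimum over $\mathcal C_0$ unless $S$ is strictly better. We bound the probability of the latter for a fixed $w$. Let $W_i=\sum_{j\in B_i}(w_j)_+$, let $t$ be the $s$-th largest $W_i$, and put $E_i=(W_i-t)_+$. The optimum over $\mathcal C_0$ is $st+\sum_iE_i$. In each block,

$$\sum_{j\in B_i}(w_j-E_i)_+\le W_i-E_i\le t,$$

because $E_i$ is subtracted at least once if any term is positive. Hence the independent variables $Y_i=(w_{j_i}-E_i)_+$ lie in $[0,t]$ and have mean at most $t/q$.

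Since $w(S)\le\sum_iY_i+\sum_iE_i$, the set $S$ is strictly better only if $\sum_iY_i>st\ge2\mu t$. This is impossible if $t=0$, and otherwise has probability at most $e^{-\mu/3}$.

A fixed output equals $S$ with probability at most $q^{-r}\le e^{-\mu/3}$. Comparing with the run on $\mathcal C_0$ gives $1/2\le(Q+1)e^{-\mu/3}$, which implies the claim. □

### 5.2 A computable lower bound on the minimum

A tight family also bounds the optimal value from below.

**Theorem 5.3.** *Let $\Sigma$ be $\beta$-tight for $g'$, and let $\Lambda=\min_{\sigma\in\Sigma}\min_X(f'+k-\beta h_\sigma)(X)$. Then $\Lambda$ is computable with $|\Sigma|$ submodular minimizations, and*

$$\min_X\big[v(X)-(\beta-1)g'(X)\big]\le\Lambda\le\min_Xv(X).$$

*Proof.* We have $\Lambda=\min_X(f'+k-\beta\ell_\Sigma)(X)$, and (3) gives $g'\le\beta\ell_\Sigma\le\beta g'$. □

The corresponding bound in [11, Theorem 5.3] replaces $g'(X)$ by $g'(V)$. Neither bound dominates the other, and one may use the larger.

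### 5.3 Computational bounds

**Theorem 5.4 (Main theorem).** *Let $a\ge1$ and $0<b\le1$. The randomized algorithms below succeed with probability at least $1-2e^{-n}$, and the lower bounds hold already for success probability $1/2$.*

1. *If $b\le1-1/e$, an $(a,b)$-minimizer can be found in $\mathrm{poly}(n)\,e^{81nb^2/a^2}$ steps. At least $\frac13e^{nb^2/(12a^2)}-1$ queries are necessary.*
2. *Over a family given by a linear oracle, an $(a,b)$-minimizer can be found in $\mathrm{poly}(n)\,e^{32n(a^{-2}+b^2)}$ steps. At least $\frac13e^{n(a^{-2}+b^2)/87}-1$ queries are necessary.*
3. *Deterministic polynomial time suffices in part 1 if $a/b\ge2\sqrt n/(1-1/e)$, and in part 2 if $\min(a,1/b)\ge2\sqrt n$. It also suffices for an unconstrained $(1,1/(2\sqrt n))$-minimizer.*

*Proof.* For part 1, let $\beta=\rho a/b$, so that $1\le a\le\beta$. Compute $\beta$-tight families for $f'$ and $g'$ by Corollary 3.3, and let $X$ be the better of the sets from Theorems 4.1 and 4.4. Then $X$ satisfies (2) for both pairs $(1,\rho/\beta)$ and $(\beta,\rho)$. The right side of (2) is affine in the pair, and $(a,b)=(a,\rho a/\beta)$ lies on the segment between these two. So $X$ is an $(a,b)$-minimizer. The running time follows from $32/\rho^2<81$ and polynomial time submodular minimization. The lower bound is Theorem 5.1.

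For part 2, combine Corollary 3.3 with Theorem 4.5. The lower bound follows from Theorem 5.2 and $\max(x/12,y/75)\ge(x+y)/87$.

For part 3, use Theorem 3.4 in place of Corollary 3.3. The last assertion follows from Theorems 3.4 and 4.1. □

Thus, for $b\le1-1/e$, the unconstrained problem is solvable in randomized polynomial time exactly when $a/b=\Omega(\sqrt{n/\log n})$. With a general linear oracle, it is solvable exactly when both $a$ and $1/b$ are $\Omega(\sqrt{n/\log n})$.

## 6 Discussion

The modular bounds of [11, 13] were introduced for local descent. With suitably chosen permutations they also give optimal worst-case global guarantees. The exponent $\epsilon^2n$, which appears in [11] as a barrier to multiplicative approximation, is up to constants the exact exponent for recovering an $\epsilon$ fraction of $g'$.

Two gaps remain. Our deterministic factor exceeds the randomized optimum by $\Theta(\sqrt{\log n})$, and the constants in the upper and lower exponents differ. We have also not tested whether inverse-gain permutations are good starting points for descent in practice.
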